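\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\cen}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\title{The abelian limit selects the speed of a mean-field game\\ with two-sided singular controls for L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean-field game, each player controls a non-deterministic L\'evy process with finite mean, at proportional upward and downward prices, and pays $g(x-m)$ for being at $x$ when the population is centred at $m$. The function $g''$ is bounded above and away from zero. The centre is the point that minimizes the average penalty, which is the mean when $g$ is quadratic.
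We prove that the ergodic game has an equilibrium band travelling at every real speed, whereas for each discount rate $\epsilon>0$ there is exactly one travelling equilibrium, up to translation. As $\epsilon\to0$, its speed converges to the unique socially optimal speed with error $O(\epsilon)$, and its long-run cost exceeds the social optimum by $O(\epsilon^2)$.
Furthermore, for quadratic $g$ we express the speed as a quantile, and show that skewed jumps can move the population even when the noise is centred and the prices are equal.
Finally, for every $\epsilon>0$, every time-dependent equilibrium with bounded initial positions converges to a translate of the travelling one. The convergence is exponential if $g$ is quadratic or $\epsilon$ is small.
\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes many small players who interact through the distribution of their states, see \cite{LL,CD}. When a player pays in proportion to the displacement that he causes, the control is singular, and the best response is typically a reflection in an interval. Stationary games of this type have been studied for diffusions in \cite{CDF,CMO,Can,FLRS}.

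For L\'evy processes, the two-sided control problem was solved by Mordecki and Oli\'u \cite{MO}, and the corresponding game was introduced by Oli\'u \cite{O}. The latter paper obtains discounted equilibria from Brouwer's theorem, and an ergodic equilibrium as a subsequential limit when the discount rate vanishes. Its running cost $c(x,y)$ is minimal at $x=0$ for every value $y$ of the mean field. This anchor confines the best responses to a compact set.

We ask what the abelian limit does when the anchor is removed, so that the players only want to stay close to each other. \emph{Which ergodic equilibria are then limits of discounted ones?} The basic case is $c(x,y)=(x-y)^2$, with $y$ the population mean. Since the noise is a L\'evy process, the game is invariant under translations, and we must allow the reflecting interval to travel at some speed $v$.

The ergodic game leaves the speed undetermined. The discounted game determines it, and in the limit it selects the speed that a social planner would choose. The reason is the identity
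\[
\pi(g')=\epsilon\,\pi(V),
\]
where $g$ is the running cost, $\pi$ is the stationary law of the best response in the moving frame, and $V$ is the derivative of the value function. Equilibrium means that the left-hand side vanishes. For $\epsilon=0$ this is no condition. For $\epsilon>0$ it reads $\pi(V)=0$, and in the limit $-\pi(V)$ is the derivative of the ergodic cost with respect to the speed. We also prove that, at any positive discount rate, the travelling equilibrium attracts all time-dependent equilibria with bounded initial positions. The only hypotheses on the noise are that it has finite mean and is not deterministic.

The closest earlier model is the fuel follower game of Guo and Xu \cite{GX}, in which the players also track the population mean. There the noise is Brownian, the cost is even, the two prices are equal and the initial law is symmetric, so the mean does not move. The ergodic examples of \cite{CMO} include a cost of distance to the mean field, with fixed barriers. The abelian limit of stationary singular games goes back to Cao, Dianetti and Ferrari \cite{CDF}, in a setting where the ergodic equilibrium is unique. Amato, Cannerozzi and Ferrari \cite{ACF} characterize the time-dependent equilibrium of a one-sided Brownian problem on a finite horizon. Outside singular control, travelling equilibria occur in models of knowledge diffusion \cite{PR}, selection of the value function by vanishing discount is studied in \cite{Te}, and H\"ofer \cite{Ho} proves that limit points of equilibria of discounted potential games on the torus are stationary. In our game the travelling equilibrium has a continuum of translates, so identifying the limit points would not by itself give convergence.

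Several tools are borrowed. Optimality of reflection for a fixed target is due to \cite{MO}. We rederive it in the form that we need, by a first-order argument in the style of \cite{BR}. The link between potential games and a planner is classical \cite{LL}, and appears for singular controls in \cite{Can,ACF}. The comparison of solutions through maxima and minima follows \cite{To,DFFN}. The value-loss function comes from turnpike theory \cite{CS,Ro}, where the passage from the modified golden rule to the golden rule is an analogue of our selection result.

Section \ref{S:frame} contains the model and the three main theorems. Section \ref{S:disc} treats the discounted problem, and Section \ref{S:erg} the ergodic problem and the abelian limit. Section \ref{S:ex} gives two examples. Section \ref{S:time} proves the convergence of time-dependent equilibria.

\section{Framework and main results}\label{S:frame}

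\subsection{L\'evy processes, controls and costs}

Let $(\Omega,\mathcal F,\mathbf F=(\mathcal F_t)_{t\ge0},\P)$ satisfy the usual conditions. We take $\mathcal F_0$ atomless, so that it carries random variables with any prescribed law. Let $X$ be an $\mathbf F$-L\'evy process with $X_0=0$. Fix prices $q_u,q_d>0$ and put $q=q_u+q_d$. The following is in force throughout.

\begin{assumption}\label{A}
The process $X$ is not deterministic and $\E|X_1|<\infty$. The function $g\in C^2(\R)$ satisfies $g(0)=g'(0)=0$ and $0<c_1\le g''\le c_2<\infty$.
\end{assumption}

The \emph{centre} $\cen(Z)$ of an integrable random variable $Z$ is the unique root $y$ of $\E g'(Z-y)=0$. If $Z\in L^2$, it is the unique minimizer of $\E g(Z-y)$. For $g(x)=x^2$ it equals $\E Z$. The centre is monotone, commutes with translations, and satisfies
\begin{equation}\label{E:centre}
|\cen(Z)-\cen(Z')|\le (c_2/c_1)\E|Z-Z'|.
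\end{equation}

\begin{definition}
An \emph{admissible control} is a pair $\eta=(U,D)$ of adapted, right-continuous, nondecreasing processes with $U_{0-}=D_{0-}=0$ and $\E(U_t+D_t)<\infty$ for all $t$. An \emph{initial position} is a bounded $\mathcal F_0$-measurable variable $\xi$. The controlled process and the intervention cost are
\[
Z_t=\xi+X_t+U_t-D_t,\qquad Z_{0-}=\xi,\qquad I_t=q_uU_t+q_dD_t.
\]
A \emph{target} is a Borel function $m\colon[0,\infty)\to\R$, and a \emph{plan} is a pair $(\eta,m)$. Its discounted cost ($\epsilon>0$) and its ergodic cost are
\begin{align*}
J_\epsilon(\xi,\eta,m)&=\E\int_{[0,\infty)}e^{-\epsilon t}\big(g(Z_t-m_t)\,dt+dI_t\big),\\
J_0(\xi,\eta,m)&=\limsup_{T\to\infty}\frac1T\E\Big(\int_0^Tg(Z_t-m_t)\,dt+I_T\Big).
\end{align*}
\end{definition}

For $v\in\R$ and $a<b$, put $Y_t=X_t-vt$. Let $R^x=x+Y+U^*-D^*$ be the Skorokhod reflection of $x+Y$ in $[a,b]$, see \cite{KLRS}. Thus $dU^*$ is carried by $\{R^x=a\}$ and $dD^*$ by $\{R^x=b\}$, with an initial jump if $x\notin[a,b]$. We use the known bound $\E(U^*_t+D^*_t)\le C(1+t)$, uniform in $x\in[a,b]$. It follows from \cite[Theorem 6.3]{AAGP} as in \cite[Proposition 1]{MO}, and is immediate when $Y$ is monotone.

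We call the control $(U^*,D^*)$ the \emph{band} $(v,a,b)$. It keeps the player at $vt+R^x_t$. By Lemma \ref{L:refl} below, $R^x$ has a unique stationary law $\pi$, and the ergodic cost $\ell(v,a,b)$ of the band against the target $vt$ does not depend on the initial position. We write $\pi(f)=\int f\,d\pi$.

\begin{definition}\label{D:eq}
{\rm(i)} For $\epsilon\ge0$, a band $(v,a,b)$ is a \emph{travelling equilibrium} if it minimizes $J_\epsilon(x,\cdot,m)$ for $m_t=vt$ and every $x\in\R$, and $\pi$ has centre zero. It is called ergodic when $\epsilon=0$.

{\rm(ii)} For $\epsilon>0$, a plan $(\eta,m)$ of finite cost is an \emph{equilibrium from $\xi$} if $\eta$ minimizes $J_\epsilon(\xi,\cdot,m)$ and $m_t=\cen(Z_t)$ for all $t\geq0$.
\end{definition}

The choice $m_0=0$ in (i) removes the freedom of translation. For $v=0$ and $g(x)=x^2$, part (i) is the equilibrium notion of \cite{O} with $f(x)=x$ and $c(x,y)=(x-y)^2$. This cost lies outside the hypotheses of the existence theorem of that paper.

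\subsection{Main results}

For the band $(v,a,b)$, let $\tau_y=\inf\{t\ge0\colon y+Y_t\notin[a,b]\}$.

\begin{theorem}\label{T:disc}
Let Assumption \ref{A} hold and let $\epsilon>0$.

{\rm(i)} There is exactly one travelling equilibrium $(v_\epsilon,a_\epsilon,b_\epsilon)$.

{\rm(ii)} Let $g(x)=x^2$. For the band $(v,0,K)$ put $T(y)=\E\int_0^{\tau_y}e^{-\epsilon t}dt$. For each $v$ there is a unique $K$ with $2\int_0^KT(y)\,dy=q$. With this $K$, define
\[
F_{\epsilon,q}(v)=\frac2q\int_0^K\pi([0,y])\,T(y)\,dy .
\]
Then $F_{\epsilon,q}$ is a continuous distribution function, and $v_\epsilon$ is the unique solution of
\[
F_{\epsilon,q}(v)=\frac{q_d}{q_u+q_d}.
\]
In particular, for given $q$, an equilibrium band with fixed barriers exists for at most one ratio $q_u/q_d$.
\end{theorem}

\begin{theorem}\label{T:erg}
Let Assumption \ref{A} hold.

{\rm(i)} For every $v\in\R$ there is an ergodic travelling equilibrium with speed $v$. Its cost $\lambda(v)$ is a convex $C^1$ function of $v$ with a unique minimizer $v_0$. Moreover, $J_0(\xi,\eta,m)\ge\lambda(v_0)$ for every initial position and every plan.

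{\rm(ii)} As $\epsilon\to0$, the band $(v_\epsilon,a_\epsilon,b_\epsilon)$ converges to an ergodic travelling equilibrium $(v_0,a_0,b_0)$, and $|v_\epsilon-v_0|=O(\epsilon)$. For all $\epsilon>0$,
\[
0\le\ell(v_\epsilon,a_\epsilon,b_\epsilon)-\lambda(v_0)\le\frac{q_uq_d}{2c_1}\,\epsilon^2,
\qquad
W_2(\pi_\epsilon,\pi_0)\le\frac{\sqrt{q_uq_d}}{c_1}\,\epsilon,
\]
where $\pi_\epsilon,\pi_0$ are the stationary laws of the two bands and $W_2$ is the Wasserstein distance.

{\rm(iii)} If $g(x)=x^2$, then $F_{0,q}$, defined as above, is a continuous distribution function, and $v_0$ is the unique solution of $F_{0,q}(v)=q_d/q$.
\end{theorem}

\begin{theorem}\label{T:time}
Let Assumption \ref{A} hold, let $\epsilon>0$, and let $\xi$ be a bounded initial position. Let $R$ be a stationary reflected process for the band $(v_\epsilon,a_\epsilon,b_\epsilon)$, driven by $X$.

{\rm(i)} An equilibrium from $\xi$ exists. For every such equilibrium there is $z\in\R$ with
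\begin{equation}\label{E:conv}
|m_t-v_\epsilon t-z|+\E|Z_t-v_\epsilon t-z-R_t|\longrightarrow0\qquad(t\to\infty).
\end{equation}

{\rm(ii)} If $g(x)=x^2$, the convergence is exponential for every $\epsilon>0$. For general $g$, it is exponential for all $\epsilon$ below a positive threshold that does not depend on $\xi$.
\end{theorem}

Uniqueness of the equilibrium from a given $\xi$ is neither claimed nor used.

\section{Travelling equilibrium of the discounted problem}\label{S:disc}

The first two subsections allow $\epsilon=0$, since they are also needed in Section \ref{S:erg}.

\subsection{The adjoint function}

Fix a band $(v,a,b)$. Put $K=b-a$ and
\[
\theta=\inf\Big\{t\ge0\colon\sup_{s\le t}Y_s-\inf_{s\le t}Y_s>K\Big\},
\]
so that $\tau_y\le\theta$ for all $y$.

\begin{lemma}\label{L:refl}
{\rm(i)} $R^x_t$ is nondecreasing in $(x,a,b)$, commutes with their simultaneous translation, and is continuous in $(x,a,b,v)$.

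{\rm(ii)} For $x\in[a,b]$, $R^x_t=R^a_t+\int_a^x\one_{\{\tau_y>t\}}dy$. In particular, $R^x_t$ does not depend on $x$ when $t\ge\theta$.

{\rm(iii)} $\P(\theta>t)\le2e^{-ct}$, where $c>0$ depends only on the law of $X$ and on an upper bound for $K$.

{\rm(iv)} There is a unique stationary law $\pi$, and the law of $R_t^x$ is within $\P(\theta>t)$ of it in total variation. Two bands driven by the same $X$ have a joint stationary law.
\end{lemma}

\begin{proof}
For a step path, $x\mapsto R^x_t$ is a finite composition of maps $y\mapsto a\vee((y+\delta)\wedge b)$. This gives monotonicity, translation invariance and (ii). The integral in (ii) equals
\[
\Big(x\wedge\big(b-\sup_{s\le t}Y_s\big)-a+\inf_{s\le t}Y_s\Big)^+.
\]
The Skorokhod map is Lipschitz for the uniform norm \cite{KLRS}, so these properties extend to c\`adl\`ag paths, and $R^x_t$ is continuous in $v$. Monotonicity and translation invariance make it $1$-Lipschitz in $(x,a,b)$ for the maximum norm.

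As $X$ is not deterministic, its concentration function tends to zero. Choose $t_1$ with $\sup_y\P(|X_{t_1}-y|\le K)\le1/2$. Independence of increments gives $\P(\theta>nt_1)\le2^{-n}$, which is (iii). By (ii) and (iii), the transition kernel at a large time is a strict contraction in total variation, for one band or for two. This and (ii) give (iv).
\end{proof}

For $\epsilon\ge0$ and $x\in\R$ define
\begin{equation}\label{E:V}
V(x)=-q_u+\int_0^\infty e^{-\epsilon t}\E\big[g'(R^x_t)-g'(R^a_t)\big]dt,
\qquad
\gamma=\epsilon q_u+\E g'(R^a_{e(\epsilon)}).
\end{equation}
Here $e(\epsilon)$ is an independent exponential time of rate $\epsilon$, and $\gamma=\pi(g')$ when $\epsilon=0$. By Lemma \ref{L:refl} and dominated convergence, $V(x)$, $\gamma$ and $\pi(V)$ are jointly continuous in all the parameters, up to $\epsilon=0$. The function $V$ is constant on $(-\infty,a]$ and on $[b,\infty)$. It is Lipschitz, with
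\begin{equation}\label{E:Vprime}
0<V'(y)=\E\int_0^{\tau_y}e^{-\epsilon t}g''(y+Y_t)\,dt\le c_2\E\theta\qquad\text{for a.e. }y\in(a,b).
\end{equation}
Also, $V(x)=\int_0^\infty e^{-\epsilon t}(\E g'(R_t^x)-\gamma)\,dt$, up to an additive constant if $\epsilon=0$. By the Markov property,
\begin{equation}\label{E:mart}
V(R_t)+\int_0^t\big(g'(R_s)-\gamma-\epsilon V(R_s)\big)ds\quad\text{is a martingale}
\end{equation}
for the reflected process $R$ started from any initial position.

\begin{proposition}\label{P:band}
For every $(v,\epsilon)\in\R\times[0,\infty)$ there is a unique pair $a<b$ with $V(b)=q_d$ and $\gamma=0$. This pair and
\[
\Lambda(v,\epsilon):=\pi(V)
\]
are continuous in $(v,\epsilon)$. Moreover,
\begin{equation}\label{E:key}
\pi(g')=\epsilon\Lambda(v,\epsilon),\qquad
\lim_{v\to-\infty}\Lambda(v,\epsilon)=q_d,\qquad
\lim_{v\to\infty}\Lambda(v,\epsilon)=-q_u .
\end{equation}
\end{proposition}

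\begin{proof}
Let $r_0<\infty$ be the expected range of $X$ on $[0,1]$. Restricting the integral in \eqref{E:V} to $t\le1$ gives the first of the bounds
\begin{equation}\label{E:width}
c_1e^{-\epsilon}(K-|v|-r_0)\le V(b)+q_u\le c_2K\E\theta ,
\end{equation}
and \eqref{E:Vprime} gives the second. By Lemma \ref{L:refl}(i), $\gamma$ increases by at least $c_1\delta$ when both barriers increase by at least $\delta$. Hence for each $K$ there is a unique $a$ with $\gamma=0$, and it is continuous in $K$. Existence follows from \eqref{E:width} and the intermediate value theorem.

By \eqref{E:Vprime}, $V(b)$ increases strictly when the interval is enlarged. Two different solutions are therefore not nested, so both of their endpoints are strictly ordered in the same way. This contradicts $\gamma=0$, and proves uniqueness.

Every solution satisfies \eqref{E:width} and $g'(a)\le-\epsilon q_u\le g'(b)$. So the solutions stay in a compact subset of $\{a<b\}$ when $(v,\epsilon)$ stays bounded, and uniqueness gives continuity.

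The first identity in \eqref{E:key} is the expectation of \eqref{E:mart} under stationarity. For the limits, fix $\epsilon$. By \eqref{E:width}, $K\le|v|+C$. For large $|v|$ we then have $\P(|X_2-2v|\le K)\le1/2$, so $\E\theta\le4$ and $V'\le4c_2$. Next, $R^a_t-a\le Y_t-\inf_{s\le t}Y_s$, and the right-hand side has the law of $\sup_{s\le t}Y_s$. Thus, with $S_v=\sup_{t\ge0}(X_t-vt)$,
\[
0\le\Lambda(v,\epsilon)+q_u\le\E\min(q,4c_2S_v).
\]
Right-continuity at zero and the law of large numbers give $S_v\to0$ a.s.\ as $v\to\infty$. The other limit is symmetric.
\end{proof}

We call the band given by Proposition \ref{P:band} the \emph{$(v,\epsilon)$-band}.

\subsection{The loss measure}

Fix the $(v,\epsilon)$-band. Let $R$ be its reflected process from an initial position $R_{0-}=\xi^*$, and put $Q_t=V(R_t)\in[-q_u,q_d]$. Note that $Q_{0-}=Q_0$. For a plan $(\eta,m)$ of finite cost from $\xi$, set $m_{0-}=\cen(\xi)$ and
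\begin{gather*}
\Delta_t=Z_t-vt-R_t,\qquad u_t=m_t-vt,\\
\varphi(t)=\|\Delta_t-u_t\|_2,\qquad\rho(t)=\E[Q_t\Delta_t].
\end{gather*}
The time $0-$ is allowed, with $(0-,t]=[0,t]$. Let $\Gamma(dt)=\E[g(Z_t-m_t)dt+dI_t]$ be the cost measure of the plan, and let $\Gamma^*$ be that of the band with target $vt$. The \emph{loss measure} is
\begin{align*}
A(dt)={}&\E\big[g(R_t+\Delta_t-u_t)-g(R_t)-g'(R_t)(\Delta_t-u_t)\big]dt\\
&+\E\big[(q_u+Q_t)\,dU_t+(q_d-Q_t)\,dD_t\big].
\end{align*}
Both lines are nonnegative, and $A(dt)\ge\frac{c_1}2\varphi(t)^2dt$.

\begin{proposition}\label{P:loss}
If $u_t\E g'(R_t)=0$ for all $t\ge0$, then, as measures on $[0,\infty)$,
\begin{equation}\label{E:loss}
\Gamma(dt)-\Gamma^*(dt)=A(dt)-d\rho(t)+\epsilon\rho(t)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
The noise cancels in $\Delta=\xi-\xi^*+U-D-U^*+D^*$, so $\Delta$ has integrable variation on bounded intervals, and $d(Q\Delta)=Q\,d\Delta+\Delta_-dQ$. The martingale in \eqref{E:mart} is bounded on bounded intervals. By integration by parts, the integral of $\Delta_-$ against it is dominated there by an integrable variable, and so has mean zero. Hence
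\[
d\rho=\E[Q\,d\Delta]+\epsilon\rho\,dt-\E[g'(R)\Delta]\,dt .
\]
We have $Q=-q_u$ a.e.\ for $dU^*$ and $Q=q_d$ a.e.\ for $dD^*$. With $I^*=q_uU^*+q_dD^*$, this gives
\[
Q\,d\Delta=(q_u+Q)\,dU+(q_d-Q)\,dD-dI+dI^* .
\]
Substitute this and use $\E[g'(R)\Delta]=\E[g'(R)(\Delta-u)]$.
\end{proof}

For $\epsilon>0$, let $G(x)$ be the discounted cost of the $(v,\epsilon)$-band from $x$ against the target $vt$. Finite cost implies $e^{-\epsilon t}\E I_t\to0$, so $e^{-\epsilon t}\rho(t)\to0$. Under the hypothesis of Proposition \ref{P:loss}, we obtain
\begin{equation}\label{E:total}
J_\epsilon(\xi,\eta,m)=\E G(\xi^*)+\E\big[V(\xi^*)(\xi-\xi^*)\big]+\int_{[0,\infty)}e^{-\epsilon t}A(dt).
\end{equation}

\begin{corollary}\label{C:best}
Let $\epsilon>0$. The $(v,\epsilon)$-band is a best response to the target $vt$ from every initial position, and $G'=V$. The travelling equilibria are exactly the $(v,\epsilon)$-bands with $\Lambda(v,\epsilon)=0$.
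\end{corollary}

\begin{proof}
Take $m_t=vt$ and $\xi=\xi^*$ in \eqref{E:total}. The band is optimal, and every optimal control has $\Delta=0$, by right-continuity. The initial jumps from distant points then show that no other band of speed $v$ is optimal for all $x$. Deterministic $\xi$ and $\xi^*$ give $G(x')\ge G(x)+V(x)(x'-x)$, so $G'=V$. The last claim follows from \eqref{E:key}.
\end{proof}

The running cost does not detect a common displacement of all the players and the target. The next lemma shows that the loss measure does.

\begin{lemma}\label{L:phase}
Suppose that $\Lambda(v,\epsilon)=0$ and $\xi^*\sim\pi$. There are $h\in(0,1]$ and $C$, independent of $\xi$ and of the plan, such that
\[
|u_t-u_s|\le C\big(\varphi(s)+\varphi(t)+A((s,t])\big),\qquad 0-\le s\le t\le s+h .
\]
\end{lemma}

\begin{proof}
Let $E_s$ be the event that $D^*$ is constant and $Q\ge-q_u+\delta$ on $[s,s+h]$. Its probability $p$ does not depend on $s$. We claim that $p>0$ for small $h$ and $\delta$.

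If $\pi((a,b))>0$, this follows from right-continuity and \eqref{E:Vprime}. Otherwise $\pi$ is carried by $\{a,b\}$, and it charges both points because $\pi(V)=0$. Then $R$ takes only these two values, and is constant for a positive time. So $Y$ is initially nondecreasing on $\{R_0=b\}$ and initially nonincreasing on $\{R_0=a\}$. Since $Y$ is independent of $R_0$, it is a.s.\ initially zero. The event $\{R_0=b\}$ now gives the claim.

On $E_s$ we have $\Delta_t-\Delta_s\le U_t-U_s\le\delta^{-1}\int_{(s,t]}(q_u+Q)\,dU$. Integrating over $E_s$ gives
\[
p\,(u_t-u_s)\le\varphi(s)+\varphi(t)+\delta^{-1}A((s,t]).
\]
The bound for $u_s-u_t$ is symmetric.
\end{proof}

\subsection{Optimal plans and uniqueness of the speed}

Let $\epsilon>0$. A plan is \emph{optimal from $\xi$} if it minimizes $J_\epsilon(\xi,\eta,m)$ jointly in $(\eta,m)$.

\begin{proposition}\label{P:plan}
Optimal plans from $\xi$ exist. Up to a change of $m$ on a null set, they are exactly the equilibria from $\xi$.
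\end{proposition}

\begin{proof}
Any band has finite cost, and
\[
J_\epsilon=\E\int_0^\infty e^{-\epsilon t}\big(g(Z_t-m_t)+\epsilon I_t\big)dt
\]
is convex in $(\eta,m)$. We also have
\begin{equation}\label{E:mbound}
|m_t|\le\E|Z_t|+\|Z_t-m_t\|_2 .
\end{equation}
Hence a minimizing sequence $(U^n,D^n,m^n)$ is bounded in $L^1(e^{-\epsilon t}dt\otimes\P)$. By Koml\'os' theorem \cite{Ko}, the Ces\`aro means of a subsequence converge a.e., and by convexity they are still minimizing. Taking right limits along a countable dense set of times at which they converge a.s., we obtain adapted, nondecreasing, right-continuous versions of the first two limits. Fatou's lemma shows that the limit plan is optimal.

In an optimal plan, $\eta$ is a best response to $m$, and $m_t=\cen(Z_t)$ for a.e.\ $t$.

Conversely, let $(\eta,m)$ be an equilibrium and let $(\eta',m')$ have finite cost. Suppose first that $w=m'-m$ vanishes after a time $T$. Then $w\in L^2$ by \eqref{E:mbound}. For $r\in(0,1)$ put $\eta^r=\eta+r(\eta'-\eta)$, with controlled process $Z^r$. Omitting $\xi$, convexity and the optimality of $\eta$ give
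\begin{align*}
J_\epsilon(\eta',m')-J_\epsilon(\eta,m)&\ge r^{-1}\big(J_\epsilon(\eta^r,m+rw)-J_\epsilon(\eta^r,m)\big)\\
&\ge-\int_0^Te^{-\epsilon t}w_t\E g'(Z^r_t-m_t)\,dt .
\end{align*}
This tends to zero with $r$, since $|\E g'(Z^r_t-m_t)|\le c_2r\E|Z'_t-Z_t|$.

For a general $(\eta',m')$, follow it until time $T$, jump to $Z_T$, and follow $(\eta,m)$ afterwards. The jump costs at most $qe^{-\epsilon T}\E|Z'_T-Z_T|$, which tends to zero. Apply the first case and let $T\to\infty$.
\end{proof}

In the next lemma, $(dN)^\pm$ denote the positive and negative variation measures of $N$.

\begin{lemma}\label{L:swap}
Let $Z,Z'$ be controlled processes from $\xi,\xi'$, and put $N=Z-Z'$.

{\rm(i)} Let $H$ be adapted, c\`adl\`ag and of finite variation, with $H_{0-}=0$ and $(dH)^\pm\le(dN)^\pm$. Then $Z-H$ and $Z'+H$ are controlled processes from $\xi$ and $\xi'$, whose intervention costs add up to at most $I+I'$.

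{\rm(ii)} If $\xi\le\xi'$ and $Z,Z'$ belong to optimal plans, then $Z\wedge Z'$ and $Z\vee Z'$ belong to optimal plans from $\xi$ and $\xi'$ respectively.
\end{lemma}

\begin{proof}
Pathwise, $dH=\vartheta\,dN$ with $0\le\vartheta\le1$. With $S=U-D$ and $S'=U'-D'$,
\[
d(S-H)=(1-\vartheta)\,dS+\vartheta\,dS',\qquad d(S'+H)=\vartheta\,dS+(1-\vartheta)\,dS' .
\]
The positive parts of these measures add up to at most $dU+dU'$, and the negative parts to at most $dD+dD'$. Their Jordan decompositions are the required controls.

For (ii), take $H=N^+$. By convexity of $g$,
\[
g(Z\wedge Z'-m\wedge m')+g(Z\vee Z'-m\vee m')\le g(Z-m)+g(Z'-m').
\]
The sum of the two costs has not increased, so both new plans are optimal.
\end{proof}

\begin{proposition}\label{P:bounded}
Suppose that $\Lambda(v,\epsilon)=0$ and $\xi^*\sim\pi$. Then $Z^*_t=vt+R_t$ is the controlled process of an optimal plan from $\xi^*$, and it is the only one. If $|\xi-\xi^*|\le M$, every equilibrium from $\xi$ satisfies $|\Delta_t|\le M$ and $|u_t|\le M$ for all $t$.
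\end{proposition}

\begin{proof}
Since $\pi(g')=0$, formula \eqref{E:total} holds for every plan of finite cost. So the band is an optimal plan from $\xi^*$, and any other has $A=0$. For such a plan $\varphi=0$ a.e., and $\varphi(0-)=u_{0-}=0$. Lemma \ref{L:phase} gives $u=0$ a.e., and hence $\Delta=0$.

Now let $|\xi-\xi^*|\le M$. By Lemma \ref{L:swap}(ii), $Z\vee(Z^*+M)$ belongs to an optimal plan from $\xi^*+M$. By translation invariance and the first part, it equals $Z^*+M$. Thus $\Delta\le M$, and likewise $\Delta\ge-M$. Finally, $u_t=\cen(R_t+\Delta_t)$ and $\cen(R_t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:disc}]
By Proposition \ref{P:band}, $\Lambda(\cdot,\epsilon)$ has a zero $v$. If $v'$ is another zero, the stationary $(v',\epsilon)$-band is an equilibrium from a bounded initial position. Proposition \ref{P:bounded} shows that $(v'-v)t$ is bounded, so $v'=v$. Corollary \ref{C:best} gives (i).

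Let $g(x)=x^2$. Then \eqref{E:Vprime} reads $V'(a+y)=2T(y)$, and $V(b)=q_d$ is the stated equation for $K$. Its left-hand side is strictly increasing in $K$. By Fubini's theorem,
\[
q_d-\Lambda(v,\epsilon)=\int_a^b\pi([a,y])V'(y)\,dy=qF_{\epsilon,q}(v).
\]
So $F_{\epsilon,q}$ is continuous, takes values in $[0,1]$, and has limits $0$ and $1$ at $-\infty$ and $\infty$. It depends on the prices only through $q$. Applying (i) to every split of $q$ shows that it takes each value in $(0,1)$ exactly once. It is therefore nondecreasing.
\end{proof}

\section{Travelling equilibria for the ergodic problem}\label{S:erg}

\subsection{Ergodic identities}

Let $\lambda(v)$ be the ergodic cost of the $(v,0)$-band.

\begin{lemma}\label{L:erg}
We have $J_0(\xi,\eta,m)\ge\lambda(v)$ if $m_t=vt$. If $\Lambda(v,0)=0$, this holds for every target.
\end{lemma}

\begin{proof}
Take $R$ stationary, so that $\E g'(R_t)=0$ and $\Gamma^*(dt)=\lambda(v)\,dt$. We may assume that the plan has finite cost. In both cases $u_t\E Q_t=0$ for $t\ge0$, so $|\rho(t)|\le q\varphi(t)$. By \eqref{E:loss},
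\[
\Gamma([0,T])\ge\lambda(v)T+\rho(0-)-q\varphi(T).
\]
Finite cost implies $\int_0^T\varphi^2dt=O(T)$, so $\varphi$ is bounded along some sequence $T_n\to\infty$. Divide by $T_n$.
\end{proof}

\begin{lemma}\label{L:two}
Suppose that $\epsilon\Lambda(v,\epsilon)=0$, and let $\ell$ be the ergodic cost of the $(v,\epsilon)$-band. Let another band have speed $w$, ergodic cost $\ell'$ and reflected process $R'$. Take $(R,R')$ jointly stationary and put $d=\|R'_0-R_0\|_2$. Then
\begin{equation}\label{E:two}
\ell'-\ell=\alpha-(w-v)\Lambda(v,\epsilon)+\epsilon\E\big[Q_0(R'_0-R_0)\big]
\end{equation}
for some $\alpha\ge c_1d^2/2$. If $\Lambda(v,\epsilon)=0$, then $|w-v|\le C(d+\alpha)$, with $C$ independent of the second band.
\end{lemma}

\begin{proof}
Apply \eqref{E:loss} to $Z_t=wt+R'_t$ and $m_t=wt$. Here $u_t=(w-v)t$ and $\Delta-u=R'-R$. By stationarity, $\varphi=d$, the loss measure has the form $\alpha\,dt$, and
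\[
\rho(t)=(w-v)t\,\Lambda(v,\epsilon)+\E[Q_0(R'_0-R_0)].
\]
This gives \eqref{E:two}. The last claim is Lemma \ref{L:phase} with $s=0$ and $t=h$.
\end{proof}

\subsection{Proof of Theorem \ref{T:erg}}

\begin{proof}
(i) By Lemma \ref{L:erg} and \eqref{E:key}, every $(v,0)$-band is an ergodic travelling equilibrium. Identity \eqref{E:two} with $\epsilon=0$ gives
\[
\lambda(w)\ge\lambda(v)-(w-v)\Lambda(v,0).
\]
Since $\Lambda$ is continuous, $\lambda$ is convex and $C^1$, with $\lambda'=-\Lambda(\cdot,0)$. By \eqref{E:key}, $\Lambda(\cdot,0)$ has a zero $v_0$, which minimizes $\lambda$. If $\lambda(w)=\lambda(v_0)$, then $\alpha=d=0$ in Lemma \ref{L:two}, so $w=v_0$. The bound for arbitrary plans is in Lemma \ref{L:erg}.

(ii) Couple the $(v_0,0)$-band and the $(v_\epsilon,\epsilon)$-band as in Lemma \ref{L:two}, and put $\alpha=\ell(v_\epsilon,a_\epsilon,b_\epsilon)-\lambda(v_0)$. With the first band as reference, we get
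\[
\alpha\ge c_1d^2/2,\qquad|v_\epsilon-v_0|\le C(d+\alpha),
\]
where $C$ does not depend on $\epsilon$. Now take the second band as reference. From $\E Q_0=0$ and $(Q_0+q_u)(q_d-Q_0)\ge0$ we have $\E Q_0^2\le q_uq_d$. Hence \eqref{E:two} yields
\[
\frac{c_1}2d^2\le\alpha\le\epsilon\sqrt{q_uq_d}\,d-\frac{c_1}2d^2 .
\]
It follows that $d\le\epsilon\sqrt{q_uq_d}/c_1$ and $\alpha\le\epsilon^2q_uq_d/(2c_1)$. As $W_2(\pi_\epsilon,\pi_0)\le d$, this proves the three estimates. By Proposition \ref{P:band}, the barriers converge to those of the $(v_0,0)$-band.

(iii) For each split of $q$, the function $\Lambda(\cdot,0)=-\lambda'$ has the single zero $v_0$. The proof of Theorem \ref{T:disc}(ii) therefore applies.
\end{proof}

\section{Examples}\label{S:ex}

In both examples $g(x)=x^2$, and we study the selected speed $v_0$ through Theorem \ref{T:erg}(iii).

\subsection{Compound Poisson process with two-sided exponential jumps}

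As in the first example of \cite{O}, let $X$ be a compound Poisson process with $\E X_1=0$, whose upward and downward jumps are exponential with means $d_+$ and $d_-$. Let $q_u=q_d$. Consider the band $(0,0,K)$ that defines $F_{0,q}(0)$, and put $N=K+d_++d_-$.

By optional stopping and lack of memory, $y+X$ leaves $[0,K]$ at the top with probability $(y+d_-)/N$. Also, $\pi([y,K])$ is the probability that $X$ leaves $[y-K,y)$ at the top, see \cite{AAGP}. For $y=K/2+s\in(0,K)$, this gives
\[
\pi([0,y])-\frac12=\frac1N\Big(s+\frac{d_+-d_-}2\Big).
\]
Let $\sigma^2=\E X_1^2$ and $B_\pm=(K/2+d_\pm)^2+d_\pm^2$. Optional stopping of $(s+X_t)^2-\sigma^2t$ gives
\[
\sigma^2T(y)=B_-+(B_+-B_-)\frac{y+d_-}N-s^2 .
\]
Since $\int_0^KT(y)\,dy=q/2$, we obtain
\[
F_{0,q}(0)-\frac12=(d_+-d_-)\left(\frac1{2N}+\frac{K^3(K+2d_++2d_-)}{6q\sigma^2N^2}\right).
\]
Thus $v_0$ has the sign of $d_--d_+$. If $d_+\ne d_-$, so does $v_\epsilon$ for all small $\epsilon>0$, and the discounted game then has no equilibrium band with fixed barriers. Although the noise is centred and the costs are symmetric, the population travels in the direction of the smaller and more frequent jumps.

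\subsection{Brownian motion with unequal prices}

Let $X_t=\mu t+\sigma W_t$. If $q_u=q_d$, then $v_0=\mu$ by symmetry. Suppose $q_u\ne q_d$, and put $w=v-\mu$, $z=wK/\sigma^2$ and $\mathsf L(z)=\coth z-1/z$. For $0<x<1$,
\[
\pi([0,Kx])=\frac{1-e^{-2zx}}{1-e^{-2z}},\qquad
T(Kx)=\frac Kw\Big(x-\frac{e^{2zx}-1}{e^{2z}-1}\Big).
\]
Integration gives $q=K^3\mathsf L(z)/(\sigma^2z)$ and $2F_{0,q}(v)-1=2\mathsf L(z)+3/z-1/\mathsf L(z)$. Consequently
\[
v_0=\mu+z\Big(\frac{\sigma^4\,\mathsf L(z)}{qz}\Big)^{1/3},
\qquad\text{where}\quad
2\mathsf L(z)+\frac3z-\frac1{\mathsf L(z)}=\frac{q_d-q_u}{q_d+q_u}.
\]
The root $z$ depends only on the ratio of the prices. So when both prices tend to zero in a fixed ratio different from one, $|v_0-\mu|$ grows like $q^{-1/3}$.

\section{Relation to time-dependent equilibria}\label{S:time}

Fix $\epsilon>0$, $v=v_\epsilon$ and $\xi^*\sim\pi$. Then $\E Q_t=\E g'(R_t)=0$. For an equilibrium from $\xi$, we have $u_t=\cen(R_t+\Delta_t)$ and $|\rho(t)|\le q\varphi(t)$.

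The continuation of an optimal plan after a time $s$ is optimal for the filtration $(\mathcal F_{s+t})_{t\ge0}$ and the noise $X_{s+t}-X_s$, because a better continuation could be appended at time $s$. Moreover $R_s\sim\pi$, and $Z_s$ is bounded by Proposition \ref{P:bounded}. Hence every statement about equilibria can be restarted at time $s$, with the same constants.

\subsection{Estimates from the loss measure}

Let $L$ be the Lipschitz constant of $V$, and put $B(s)=\int_{(s,\infty)}e^{-\epsilon(t-s)}A(dt)$.

\begin{lemma}\label{L:local}
Every equilibrium has the following properties, with $C$ independent of $\xi$ and of the equilibrium.

{\rm(i)} $B(s)\le\frac L2\|\Delta_s-k\|_2^2$ for all $s\ge0-$ and $k\in\R$.

{\rm(ii)} For $t\ge0$ put $\alpha(t)=A([(t-1)^+,t+2])+\varphi(0-)^2\one_{\{t\le1\}}$. Then
\[
|u_{t'}-u_t|+\E|\Delta_t-u_t|\le C\big(\alpha(t)^{1/3}+\alpha(t)\big)
\]
for $t'\in[t,t+1]$, and also for $t'=0-$ when $t=0$.

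{\rm(iii)} If $\|\xi-\xi^*\|_2\le\delta$ with $0<\delta\le1$, then $|u_t|\le C\delta^{1/3}$ for $t\le T_\delta:=\epsilon^{-1}\log(1/\delta)$.
\end{lemma}

\begin{proof}
(i) By restarting, it suffices to take $s=0-$. The band shifted by $k$, with target $vt+k$, is a plan from $\xi$. Since $G'=V$ and $\E V(\xi^*)=0$, its cost satisfies
\[
\E G(\xi-k)\le\E G(\xi^*)+\E[V(\xi^*)(\xi-\xi^*)]+\frac L2\|\xi-\xi^*-k\|_2^2 .
\]
Compare with \eqref{E:total}, using Proposition \ref{P:plan}.

(ii) Let $s\le r\le s'\le s+1$. Integrating \eqref{E:loss} with the discount factor gives
\[
\E(I_{s'}-I_s)\le e^{\epsilon}\big(\ell(v,a,b)(s'-s)+A((s,s'])+q\varphi(s)+q\varphi(s')\big).
\]
The variation of $\Delta$ is at most $(dI+dI^*)/\min(q_u,q_d)$. Together with \eqref{E:centre}, this yields
\begin{equation}\label{E:fill}
|u_r-u_s|+\E|\Delta_r-u_s|\le C\big(s'-s+A((s,s'])+\varphi(s)+\varphi(s')\big).
\end{equation}
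Take any $\alpha>\alpha(t)$. Put $\omega=\alpha^{1/3}+\alpha$ and $\beta=\min(\alpha^{1/3},h/4)$, with $h$ from Lemma \ref{L:phase}. Every subinterval of $[(t-1)^+,t+2]$ of length $\beta$ contains a time $s$ with $\varphi(s)^2\le2\alpha/(c_1\beta)$. Call these times good, and also call $0-$ good if $t\le1$. At good times $\varphi\le C\omega$.

Any two good times are joined by a bounded number of steps of length at most $h$ through good times. By Lemma \ref{L:phase}, the values of $u$ at good times differ by at most $C\omega$. Every $r\in[t,t+1]$ lies between two good times at distance at most $2\beta\le2\omega$. Apply \eqref{E:fill} and let $\alpha\downarrow\alpha(t)$.

(iii) By \eqref{E:centre}, $|u_{0-}|+\varphi(0-)\le C\delta$. By (i) with $s=0-$ and $k=0$, we have $\alpha(t)\le C\delta^2e^{\epsilon t}$, which is at most $C\delta$ for $t\le T_\delta$. Sum (ii) over unit intervals, and bound the geometric series by a multiple of its last term.
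\end{proof}

\subsection{Stability for all times}

Lemma \ref{L:local}(iii) controls only a finite horizon. To iterate it, we need to know that a player reacts little to the distant future.

\begin{lemma}\label{L:antic}
Let $0<T<T'<\infty$, $M\ge0$ and $k'>k$ satisfy
\[
c_1(k'-k)\big(e^{-\epsilon T}-e^{-\epsilon T'}\big)\ge c_2Me^{-\epsilon T'}.
\]
Suppose that an equilibrium has $u\le k$ on $[0,T')$ and $u\le k+M$ afterwards. Then
\[
(\Delta_t-k')^+\le(\Delta_{0-}-k')^+\one_{\{\theta>t\}},\qquad0\le t<T .
\]
\end{lemma}

\begin{proof}
Let $Z'_t=vt+k'+R^{\xi-k'}_t$, the best response from $\xi$ to the target $m'_t=vt+k'$. Put $N=Z-Z'$, and define
\[
H_t=N_t^+\quad(t\le T),\qquad H_t=\inf_{T\le r\le t}N_r^+\quad(t\ge T).
\]
For $T\le s\le t$ we have $0\le H_s-H_t\le(dN)^-((s,t])$. So $H$ satisfies the hypothesis of Lemma \ref{L:swap}(i). Replace $Z,Z'$ by $Z-H,Z'+H$, keeping both targets. The total intervention cost does not increase. The total running cost at time $t$ decreases by
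\[
\int_0^{H_t}\big[g'(Z_t-H_t+y-m_t)-g'(Z'_t+y-m'_t)\big]dy\ \ge\ \psi(t)H_t,
\]
where $\psi=c_1(k'-k)$ on $[0,T')$ and $\psi=-c_2M$ afterwards. Here we used that $Z-H\ge Z'$ on $\{H>0\}$. Both original controls are best responses, so
\[
\int_0^\infty e^{-\epsilon t}\psi(t)\E H_t\,dt\le0 .
\]
Since $\E H_t$ is nonincreasing after $T$, the integral over $[T,\infty)$ is at least $\E H_{T'}\int_T^\infty e^{-\epsilon t}\psi(t)\,dt\ge0$. As $\psi>0$ on $[0,T)$, right-continuity gives $H=0$ there. Thus $\Delta_t-k'\le R_t^{\xi-k'}-R_t^{\xi^*}$ for $t<T$, and Lemma \ref{L:refl}(ii) concludes the proof.
\end{proof}

\begin{proposition}\label{P:stable}
Consider an equilibrium with $|\Delta|\le M$. There are $C,\delta_0>0$ such that, for $s\ge0$, $k\ge-M$ and $0<\delta\le\delta_0$,
\[
\|(\Delta_s-k)^+\|_2\le\delta\quad\Longrightarrow\quad u_t\le k+C\delta^{1/3}\ \text{ for all }t\ge s .
\]
Symmetrically, if $k\le M$ and $\|(\Delta_s-k)^-\|_2\le\delta$, then $u_t\ge k-C\delta^{1/3}$ for all $t\ge s$.
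\end{proposition}

\begin{proof}
Choose $t_0>0$ with $\P(\theta>t_0)\le1/4$, and $\delta_0$ with $T_{\delta_0}=t_0+2$. Restart at time $s$, so that $\|(\xi-\xi^*-k)^+\|_2\le\delta$.

Let $Z'$ belong to an optimal plan from $\xi'=\xi\vee(\xi^*+k)$. By Lemma \ref{L:swap}(ii) and Proposition \ref{P:plan}, $(Z\vee Z')-k$ is the controlled process of an equilibrium from $\xi'-k$. Moreover $\|\xi'-k-\xi^*\|_2\le\delta$. Lemma \ref{L:local}(iii) and the monotonicity of the centre give
\[
u_t\le k+C_1\delta^{1/3},\qquad 0\le t\le T_\delta .
\]
At all times $u\le M\le k+2M$. Apply Lemma \ref{L:antic} with $T=t_0+1$, $T'=T_\delta$, and with $k+C_1\delta^{1/3}$ and $2M$ in place of $k$ and $M$. Since $e^{-\epsilon T'}=\delta$, its hypothesis holds for $k'=k+C_2\delta^{1/3}$, where $C_2>C_1$ does not depend on $s$, $k$ or $\delta$. Because $\theta$ is independent of the initial positions, we obtain, in the original time,
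\[
u\le k'\ \text{ on }[s,s+t_0],\qquad\|(\Delta_{s+t_0}-k')^+\|_2\le\delta/2 .
\]
Repeat the argument with $(s+t_0,k',\delta/2)$, and so on. The increments of the level add up to $C_2\delta^{1/3}\sum_{n\ge0}2^{-n/3}$, which proves the first claim. The second follows by replacing $X$ with $-X$ and $g(x)$ with $g(-x)$, and exchanging the prices.
\end{proof}

\subsection{Proof of Theorem \ref{T:time}}

\begin{proof}
(i) Existence is in Proposition \ref{P:plan}. For any equilibrium, Proposition \ref{P:bounded} gives $M$ with $|\Delta|\le M$ and $|u|\le M$. Put $z=\limsup_{t\to\infty}u_t$.

Let $k'>k>z$, and restart at a time after which $u\le k$. Lemma \ref{L:antic} applies with its constant $M$ equal to zero and with $T$ arbitrary. It gives $\E(\Delta_t-k')^+\to0$. Hence $\E(\Delta_t-z)^+\to0$.

From $\E g'(R_t+\Delta_t-u_t)=0=\E g'(R_t)$ we get
\begin{equation}\label{E:balance}
c_1\E(\Delta_t-u_t)^-\le c_2\E(\Delta_t-u_t)^+ .
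\end{equation}
Take $t_n\to\infty$ with $u_{t_n}\to z$. By \eqref{E:balance}, $\Delta_{t_n}\to z$ in $L^1$, and by boundedness also in $L^2$. The lower bound in Proposition \ref{P:stable} now gives $\liminf_{t\to\infty}u_t\ge z$. So $u_t\to z$, and \eqref{E:balance} gives $\E|\Delta_t-z|\to0$. This is \eqref{E:conv}.

(ii) Put $\kappa=c_1/L-\epsilon$. Lemma \ref{L:local}(i) with $k=u_s$ gives
\[
dB(s)=\epsilon B(s)\,ds-A(ds)\le\Big(\epsilon B(s)-\frac{c_1}2\varphi(s)^2\Big)ds\le-\kappa B(s)\,ds .
\]
If $\kappa>0$, then $B(s)\le B(0)e^{-\kappa s}$, and so $\alpha(t)=O(e^{-\kappa t})$. Summing Lemma \ref{L:local}(ii) over unit intervals shows that the left-hand side of \eqref{E:conv} is $O(e^{-\kappa t/3})$.

It remains to check that $\kappa>0$ in the two stated cases. By \eqref{E:Vprime},
\[
\epsilon L\le c_2\big(1-\E e^{-\epsilon\theta}\big)\le\epsilon c_2\E\theta .
\]
For $g(x)=x^2$ we take $c_1=c_2=2$, and the first bound gives $\epsilon L<c_1$ for every $\epsilon>0$. For general $g$, the widths $b_\epsilon-a_\epsilon$ stay bounded as $\epsilon\to0$, by Theorem \ref{T:erg}(ii). So does $\E\theta$, by Lemma \ref{L:refl}(iii). The second bound then gives $\epsilon L<c_1$ for all small $\epsilon$.
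\end{proof}

\end{document}
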